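# DELIBERATION WITHOUT EXPLANATIONS: THE EXACT LIMIT OF BELIEF EXCHANGE

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can Bayesian agents learn from one another if they may report their beliefs about a binary event but never their evidence? We answer this question for any number of agents and every common prior. We first prove an error floor for all protocols whose messages have densities and depend on the evidence only through the sender's posteriors. We then prove that, with finitely many types, a simple protocol converges to this floor: a random agent announces her current posterior plus Gaussian noise of any fixed positive variance. No genericity, full-support or independence assumption is needed. In the long run, noisy announcements are therefore never worse than exact ones, and they can be strictly better. For standard Borel type spaces, the floor is attained when agents may also report on their past posteriors. Finally, we compute the floor for overlapping clues, when each agent holds a fixed number of clues and may partly overlap with another. It comes only from ties between likelihood ratios, and it vanishes for Gaussian clues. Our convergence results are asymptotic and give no rates.

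## 1 Introduction

Bayesian agents who keep announcing their posteriors come to agree (Aumann, 1976; Geanakoplos & Polemarchakis, 1982). They need not agree on the *omniscient forecast*, the posterior given all of their evidence. Anonymous (2027) shows that this failure occurs when two agents hold overlapping sets of binary clues, and proposes that agents exchange the clues themselves.

This leaves open when explanations are really necessary. A dialogue may stall because the missing information cannot be expressed through beliefs. It may also stall because the agents announced their beliefs in an unfortunate way. The following variant of the example of Anonymous (2027) shows that the two causes are different.

**Example 1.1.** A match is a toss-up, and three independent reports each predict the winner with probability $0.8$. With probability $0.99$, Alice and Bob read two different pairs of reports, chosen uniformly. Otherwise a fair coin selects one of them to read a single report, which is report $j$ with probability $j/6$, and the other independently reads a uniform pair.

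Suppose that each agent has read two conflicting reports. If they announce exact posteriors, both say $50\%$ forever, although the omniscient forecast is $20\%$ or $80\%$.

Now let them speak in random order, with Gaussian noise added to each announcement. Alice can no longer rule out that Bob read only one report. The way she reacts to him then depends on which reports she read, and Bob can learn from her reaction. Our results show that both agents converge to the omniscient forecast almost surely.

**Our results.** We define the *belief classes* of an information structure (Section 2). Two types are in the same class if no dialogue of beliefs can make their forecasts differ. The *class forecast* is the posterior given everyone's class.

First, no belief protocol beats the class forecast (Theorem 3.1). For infinite type spaces, this assumes that messages have densities.

Second, in every finite information structure, noisy announcements of current posteriors in random order converge to the class forecast almost surely (Theorem 3.3). This is our main result. It covers every number of agents, every prior and every positive noise level. For infinite type spaces, a protocol that also uses past posteriors attains the same limit (Theorem 3.7).

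Third, we identify the classes for overlapping clues with fixed set sizes and partial overlap. An agent's class is the multiset of her clues' likelihood ratios (Theorem 3.8). The floor is thus due to different clues having exactly equal weight, and with Gaussian clues a belief protocol reaches the omniscient forecast (Corollary 3.9).

### 1.1 Related work

**Agreement and accuracy.** Earlier positive results restrict the information structure. Exact exchange is accurate for generic finite structures (Geanakoplos & Polemarchakis, 1982). Agreement implies accuracy for conditionally independent signals (Kong & Schoenebeck, 2022) and for rectangle substitutes (Frongillo et al., 2023). Markets aggregate threshold functions (Feigenbaum et al., 2005) and separable securities (Ostrovsky, 2012). Priors with overlapping evidence are highly non-generic and lack full support, and Anonymous (2027) shows that they can violate rectangle substitutes. Our Theorem 3.1 extends the idea of that paper's belief floor. Noisy messages appear in Aaronson (2005) and Pawlowitsch et al. (2026), where the concern is agreement rather than accuracy.

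**Belief hierarchies.** Our classes are related to redundant types (Mertens & Zamir, 1985) and to hierarchies of conditional beliefs (Ely & Pęski, 2006). They keep only the distinctions that can affect a forecast.

**Techniques.** We use the orbit theory of vector fields (Hermann, 1962; Sussmann, 1973) and the regularized noise correction of Hairer & Mattingly (2006). Standard non-convergence theorems, such as Pemantle (1990), need a linearly unstable direction. With three or more agents, the linearization at a false consensus can be trivial, so we use a volume argument instead.

## 2 Information structures and belief protocols

**Definition 2.1 (Information structure).** There are a state $\theta\in\{0,1\}$ and $N$ agents. Agent $i$ observes a type $x_i$ in a standard Borel space $X_i$, and $(\theta,x)$ has a common prior. The omniscient forecast is $f(x)=\Pr[\theta=1\mid x]$. The structure is *finite* if every $X_i$ is finite, in which case we discard types of probability zero. Profiles $x$ may have probability zero.

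**Definition 2.2 (Belief protocol).** Let $H_t$ be the public transcript after $t$ rounds, and let $p_i^t=\Pr[\theta=1\mid x_i,H_t]$. In round $t$, a speaker $i$ is chosen using $H_{t-1}$ and public randomness. She broadcasts a message whose law depends only on $H_{t-1}$ and $p_i^0,\dots,p_i^{t-1}$. We require these laws to have jointly measurable densities with respect to a reference measure, which may depend on the transcript.

The density requirement is automatic for finite structures and for messages that are finite strings. The definition covers simultaneous announcements, since a speaker may report an earlier posterior.

**Definition 2.3 (Error).** The round-$t$ error is $R_t=\sum_i\mathbb E[(p_i^t-f(x))^2]$.

Fix conditional laws given each type. For weights $a_j:X_j\to(0,\infty)$, define

$$p_i(y;a)=\frac{\mathbb E\big[\theta\prod_{j\ne i}a_j(x_j)\mid x_i=y\big]}{\mathbb E\big[\prod_{j\ne i}a_j(x_j)\mid x_i=y\big]}.\tag{1}$$

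This is the forecast of type $y$ after each agent $j$ has sent messages with likelihood $a_j$.

**Definition 2.4 (Belief classes).** A profile $(\mathcal G_i)$ of sub-$\sigma$-algebras on the spaces $X_i$ is *stable* if $p_i(\cdot\,;a)$ is $\mathcal G_i$-measurable whenever each $a_j$ is positive, simple and $\mathcal G_j$-measurable. Intersections of stable profiles are stable, and from now on $(\mathcal G_i)$ is the smallest one. Its atoms are the *belief classes*. The *class forecast* is

$$f^\circ(x)=\Pr[\theta=1\mid\mathcal G_1\otimes\dots\otimes\mathcal G_N].$$

In a finite structure, the classes can be found by starting from the trivial partitions and repeatedly splitting types that (1) distinguishes.

**Definition 2.5 (Overlapping clues; Anonymous, 2027).** Both states have positive probability. Given $\theta$, clues $s_1,\dots,s_n$ are i.i.d. with law $F_\theta$. We take $F_0\neq F_1$ mutually absolutely continuous and write $\lambda=\log(dF_1/dF_0)$. The sets $A_1,\dots,A_N\subseteq[n]$ are independent of $(\theta,s)$, and their joint law is invariant under permutations of $[n]$. Agent $i$ has type $(A_i,s_{A_i})$.

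## 3 What beliefs can and cannot reveal

### 3.1 The floor

**Theorem 3.1 (Class floor).** *For every information structure, belief protocol, agent $i$ and round $t$,*

$$\mathbb E[(p_i^t-f)^2]=\mathbb E[(p_i^t-f^\circ)^2]+\mathbb E[(f^\circ-f)^2].\tag{2}$$

*In particular, $R_t\ge R_\star:=N\,\mathbb E[(f^\circ-f)^2]$.*

### 3.2 The noisy protocol

**Definition 3.2 (Noisy protocol).** Fix $\sigma>0$. In round $t$, a uniformly random agent $i_t$ announces $p_{i_t}^{t-1}+\sigma\xi_t$, where $\xi_t\sim\mathcal N(0,1)$. All speakers and noises are drawn independently.

**Theorem 3.3 (Noise attains the floor).** *In every finite information structure and for every $\sigma>0$, the noisy protocol satisfies $p_i^t\to f^\circ(x)$ almost surely for every agent $i$. Hence $R_t\to R_\star$.*

So in a finite structure, if any belief protocol reaches the omniscient forecast, the noisy protocol does too.

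The proof follows the public log-likelihoods of the types. Let $\mu$ be the law of $x$, and condition on a true profile $x^*$ in its support. Take the sets $X_i$ to be disjoint. Let $V_i$ be the space of functions on $X_i$ that vanish at $x_i^*$, and let $V=\bigoplus_iV_i$. For $\ell\in V$, put

$$\ell(x)=\sum_i\ell(x_i),\qquad \nu_\ell(x)\propto\mu(x)e^{\ell(x)},\qquad P(\ell)=\sum_xf(x)\nu_\ell(x).$$

Let $q(\ell)$ list all the conditional probabilities $\nu_\ell(x\mid x_i=y)$. It lies in a compact product of simplices $Q$. Define vector fields $u_i,v_i:V\to V_i$ by

$$u_i(\ell)(y)=\frac{p_i(y;e^\ell)-p_i(x_i^*;e^\ell)}{\sigma},\qquad v_i(\ell)(y)=-\tfrac12u_i(\ell)(y)^2.$$

A *move* is a map

$$S_i^{\xi,\tau}(\ell)=\ell+\xi u_i(\ell)+\tau v_i(\ell),\qquad \xi,\tau\in\mathbb R.$$

By Bayes' rule, the public posterior after round $t$ is $\nu_{\ell_t}$, where $\ell_0=0$ and $\ell_t=S_{i_t}^{\xi_t,1}(\ell_{t-1})$. For a word $\omega\in[N]^k$, write $\Phi_\omega(\ell,\xi)$ for the result of $k$ rounds from $\ell$ with speakers $\omega$ and noises $\xi\in\mathbb R^k$.

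An agent learns nothing from her own announcements, so $u_i$ and $v_i$ do not depend on the $V_i$ coordinates. Moves of one agent therefore compose by adding their parameters, and the derivative of a move is the identity plus a nilpotent matrix. In particular, **every round preserves volume**. This suggests that the dialogue cannot be drawn into a thin set such as a false consensus.

There are two obstacles. The process starts at a single, possibly exceptional point. Also, the coordinates of discredited types run off to $-\infty$ and carry volume with them. The next two lemmas deal with the first obstacle, and Appendix B.3 deals with the second.

**Lemma 3.4 (Orbits are flat).** *For every finite structure there are an integer $k_0$ and finitely many vector fields $Y_a$, polynomial in $q$, with the following properties. Fix $\ell\in V$, let $O$ be its orbit under all moves, and put*

$$E(\ell)=\operatorname{span}_aY_a(\ell),\qquad \widehat O=\ell+E(\ell)+\operatorname{span}_iv_i(\ell).$$

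*(a) $E$ is constant on $O$. The range of $D_\xi\Phi_\omega(\ell,\xi)$ always lies in $E(\ell)$. It equals $E(\ell)$ for some $\xi$ and some word $\omega$ of length at most $k_0$.*

*(b) $O$ is a subset of $\widehat O$ with nonempty relative interior, and $E(\ell)=\bigoplus_i(E(\ell)\cap V_i)$. For all $\ell'\in\widehat O$, both $u_i(\ell')$ and $v_i(\ell')-v_i(\ell)$ lie in $E(\ell)$.*

**Lemma 3.5 (Noise separates classes).** *If every belief class is a single type, then $W:=E(0)$ contains a vector $w$ for which the numbers $w(x)$ are distinct across profiles.*

### 3.3 The recall protocol

For infinite type spaces, we let agents report on their earlier beliefs.

**Definition 3.6 (Recall protocol).** At the start of stage $n=1,2,\dots$, an agent's *label* is the list of the numbers $\lfloor2^np\rfloor$ over all posteriors $p$ that she has held. Let $d_n$ be the number of conceivable labels. In one *pass*, each agent in turn announces the indicator vector of her label plus a standard Gaussian vector.

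Stage $n$ has $K_n$ passes. We take $K_n$ to be at least the dimension of the space of polynomials of degree at most $2N$ in $Nd_n$ variables. We also take it large enough that the labels can be decoded with error probability at most $2^{-n}$.

**Theorem 3.7 (Recall attains the floor).** *In every information structure, the recall protocol satisfies $p_i^t\to f^\circ(x)$ almost surely for every agent $i$.*

### 3.4 Overlapping clues

**Theorem 3.8 (Classes are multisets).** *In the overlapping clues model, suppose that the sizes $|A_i|=k_i$ are fixed. Suppose also that every agent $i$ has a partner $j$ such that, with positive probability, $A_i\cap A_j\notin\{\emptyset,A_i,A_j\}$. Then $\mathcal G_i$ is generated by the multiset $\Lambda_i=\{\lambda(s_c):c\in A_i\}$.*

For binary clues, $\Lambda_i$ amounts to the number of positive clues. The floor is then that of Anonymous (2027), measured in probabilities rather than log-odds. For richer clues it shrinks.

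**Corollary 3.9 (Size of the floor).** *Under the assumptions of Theorem 3.8, let $\kappa=\max_\theta\Pr[\lambda(s_1)=\lambda(s_2)\mid\theta]$. Then*

$$R_\star\le N\binom{k_1+\dots+k_N}{2}\kappa.$$

*For two agents with a fixed overlap size $0<m<\min(k_1,k_2)$, we have $R_\star=0$ if and only if the law of $\lambda(s_1)$ has at most one atom.*

Thus the recall protocol reaches the omniscient forecast for Gaussian clues. For a finite clue alphabet, the noisy protocol attains the displayed bound in the limit.

## 4 Conclusion

The long-run value of explanations over beliefs is exactly $R_\star$. In a finite structure, any further error of exact belief exchange disappears when agents speak in random order with noise. Explanations may still be much faster, since we prove no rates. It remains open whether the noisy protocol attains the floor for infinite type spaces, and what exact announcements achieve with Gaussian clues.

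## A Proof for the floor

*Proof of Theorem 3.1.* Let each $a_j$ be nonnegative and $\mathcal G_j$-measurable. Approximate it from below by simple functions, and add a small positive constant to each approximation. Let the constant tend to zero, and then use monotone convergence. This shows that $p_i(\cdot\,;a)$ agrees with a $\mathcal G_i$-measurable function wherever the denominator of (1) is positive and finite.

We claim that the density of $H_t$ at $h$, given $(\theta,x)$, has the form $\prod_ja_j^h(x_j)$ with each $a_j^h$ being $\mathcal G_j$-measurable. Suppose this holds up to round $t$. By Bayes' rule and the previous paragraph, $p_i^t=\phi_i^{H_t}(x_i)$ almost surely, with $\phi_i^h$ being $\mathcal G_i$-measurable, and likewise for earlier rounds. The next message therefore multiplies its speaker's factor by a function measurable for her $\sigma$-algebra. The claim follows by induction.

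By Fubini's theorem,

$$\mathbb E[(f-f^\circ)(f^\circ-p_i^t)]=\int\mathbb E\Big[(f-f^\circ)(f^\circ-\phi_i^h)\prod_ja_j^h\Big]\,dh.$$

The integrand is zero, since every factor after the first is $\bigotimes_j\mathcal G_j$-measurable. This gives (2). ∎

## B Proofs for the noisy protocol

We use three published results.

* **Uniform finiteness** (van den Dries & Miller, 1994). The real field with $\exp$ and restricted analytic functions is o-minimal. In a family of subsets of $\mathbb R$ definable in it, the number of connected components is uniformly bounded.
* **Polynomial boundedness** (Miller, 1994). A function $g$ definable in the real field with real powers and restricted analytic functions satisfies $|g(R)|\le R^C$ for some $C$ and all large $R$.
* **Turán–Nazarov inequality** (Nazarov, 1993). If $g(s)=\sum_{j=1}^nc_je^{\alpha_js}$ with real $\alpha_j$, and $I\subseteq[0,1]$ has measure $|I|>0$, then $\sup_{[0,1]}|g|\le e^{\max|\alpha_j|}(C/|I|)^{n-1}\sup_I|g|$.

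### B.1 Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* Let $\mathcal A$ be the algebra of functions on $V$ that are polynomial in $q$. It is finitely generated, hence Noetherian. It is closed under differentiation, because

$$\partial_w\nu_\ell(x\mid y)=\nu_\ell(x\mid y)\Big(w(x)-\sum_{x'}\nu_\ell(x'\mid y)w(x')\Big).$$

Consider the Lie brackets $[Z_1,[\dots,[Z_r,u_i]]]$, where $r\ge0$ and each $Z_m$ is some $u_j$ or $v_j$. Finitely many of them generate the same $\mathcal A$-module as all of them. Call these $Y_a$.

*$E$ is constant on orbits.* Let $Z$ be some $u_j$ or $v_j$. Its flow is $\ell\mapsto\ell+sZ(\ell)$. Since $[Z,Y_a]$ is an $\mathcal A$-combination of the $Y_b$, the vectors $(I+sDZ(\ell))^{-1}Y_a(\ell+sZ(\ell))$ solve a linear system of differential equations with scalar coefficients. Their span is therefore constant in $s$, that is,

$$E(\ell+sZ(\ell))=(I+sDZ(\ell))\,E(\ell).\tag{3}$$

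For small $s$, write this subspace as the graph of a matrix over $E(\ell)$. By the right side of (3), each entry is a rational function of $s$. By the left side, it is a quotient of sums $\sum c_je^{\alpha_js}$. Distinct exponentials are linearly independent over the polynomials, so a function of both kinds is constant. Hence $DZ(\ell)E(\ell)\subseteq E(\ell)$, and (3) is constant for all $s$.

Write $E$ for the common value on $O$. It contains each $u_i$ at points of $O$, and it is preserved by the derivatives of moves. So the $\xi$-derivatives of any composition of moves from $\ell$ lie in $E$.

*A short word has full rank.* Each $Y_a(\ell)$ is a mixed derivative, in the flow times, of a vector $(D\gamma(\ell))^{-1}u_i(\gamma\ell)$, where $\gamma$ is a composition of boundedly many moves. Such vectors therefore span $E$. Each of them is the derivative at $\xi=0$ of the loop $\gamma^{-1}S_i^{\xi,0}\gamma(\ell)$. Composing $\dim E$ loops gives a sequence of boundedly many moves that returns to $\ell$ and whose $\xi$-derivative has range $E$. In particular, $O$ contains a neighborhood of $\ell$ in $\ell+E$, and the same holds at every point of $O$.

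Now let all parameters of this sequence vary, and take a minor of order $\dim E$ of its $\xi$-derivative that is nonzero at the original parameters. The minor is analytic and definable in $(\ell,\xi,\tau)$. By uniform finiteness, as a function of any one $\tau_m$ it either vanishes identically or has fewer than $n_0$ zeros, with $n_0$ independent of the other variables. So we may replace the $\tau_m$, one at a time, by integers in $[1,n_0]$ and keep the minor nonzero. A move with integer $\tau\geq1$ consists of $\tau$ rounds with the same speaker. This proves (a).

*The drift is constant modulo $E$.* We have $Dv_i\,E\subseteq E$ on $O$. So for $\ell'\in O$, the field $v_i$ is constant modulo $E$ near $\ell'$ in $\ell'+E$. By analyticity, it is constant modulo $E$ on all of $\ell'+E$.

Choose $w\in E$ so that $w(x)=w(x')$ only if the functional $\ell\mapsto\ell(x)-\ell(x')$ vanishes on $E$. As $s\to\infty$, $q(\ell'+sw)$ converges. Its limit depends on $\ell'$ only through the values of those functionals.

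Each such functional is constant on $O$. Indeed, it annihilates $u_j$ there, which means $u_j(x_j)=u_j(x_j')$, so it also annihilates $v_j$. Hence $\lim_sv_i(\ell'+sw)$ is the same for all $\ell'\in O$, and so $v_i(\ell')-v_i(\ell)\in E$ on $O$.

It follows that $O\subseteq\widehat O$. Appending the moves $S_i^{0,\tau_i}$ to the loops above shows that $O$ has interior in $\widehat O$. The two inclusions in (b) then extend to $\widehat O$ by analyticity. They show that $\Phi_\omega(\ell,\cdot)$ takes values in a coset of $\bigoplus_i(E\cap V_i)$. By (a), this sum is all of $E$. ∎

*Proof of Lemma 3.5.* Let $\widehat W$ be the space $\widehat O$ for $\ell=0$. It is a direct sum of subspaces of the $V_i$. For $y,y'\in X_i$, write $y\approx y'$ if $\ell(y)=\ell(y')$ for all $\ell\in\widehat W$. This is equivalent to $u_i(\ell)(y)=u_i(\ell)(y')$ for all $\ell\in\widehat W$. One direction holds because $u_i(\ell)\in W$. For the other, moves then preserve $\ell(y)-\ell(y')$, and the orbit of $0$ has interior in $\widehat W$.

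We show that the partitions given by $\approx$ are stable. Fix $y\approx y'$, give each cell one weight variable, and clear denominators in $p_i(y;a)-p_i(y';a)$. The resulting polynomial is homogeneous of degree two in the variables of each agent $j\neq i$. It vanishes at $a=e^\ell$ for all $\ell\in\widehat W$. It suffices to show that distinct monomials become distinct exponentials on $\widehat W$, since the polynomial must then be zero.

As $\widehat W$ is a direct sum, we may consider one agent $j$. Suppose that $\ell(y_1)+\ell(y_2)=\ell(y_3)+\ell(y_4)$ on $\widehat W$. Apply this to $u=u_j(\ell)$ and to $v_j(\ell)$. The pairs $\{u(y_1),u(y_2)\}$ and $\{u(y_3),u(y_4)\}$ have equal sums and equal sums of squares. Thus $(u(y_1)-u(y_3))(u(y_1)-u(y_4))=0$ for every $\ell\in\widehat W$. By analyticity one factor vanishes identically, say the first. Then $y_1\approx y_3$ and $y_2\approx y_4$, as required.

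Stable partitions refine the belief classes, so $\approx$ is equality. The vectors $u_i(\ell)\in W$ therefore separate the types of each agent, and a generic $w\in W$ separates all profiles. ∎

### B.2 Two volume estimates

Both estimates hold for any finite structure. Let $\Omega$ be a subspace of $V$, and let $d\geq\dim V$.

**Lemma B.1 (Small values are rare).** *Let $k\geq0$, and let $\Psi$ be real-analytic near $Q\times[-1,1]^k$. Suppose that $\psi(\ell,\xi)=\Psi(q(\ell),\xi)$ is not identically zero on $\Omega\times[-1,1]^k$. Then for all large $L$, the set*

$$U=\{(\ell,\xi)\in\Omega\times[-1,1]^k:\ \|\ell\|_\infty\le L,\ |\psi|<e^{-L^2}\}$$

*has volume at most $e^{-L}$.*

*Proof.* Use coordinates $z_1,\dots,z_n$ consisting of linear coordinates on $\Omega$ and the entries of $\xi$. As a function of the numbers $e^{z_j}$, $\psi$ is definable with real powers and restricted analytic functions.

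Consider axis-parallel cubes of side $\varepsilon=\log(1+1/R)$ that lie in the domain and in $\{\|z\|_\infty\le\log R\}$. Let $g(R)$ be the minimum over these cubes of the maximum of $|\psi|$ on the cube. This function is definable, and it is positive by analyticity and compactness. Polynomial boundedness gives $g(R)\ge R^{-C}$. Take $R=e^{C'L}$ with $C'\ge2$ a sufficiently large constant. Then $U$ contains no cube of side $\varepsilon$ when $L$ is large.

Put $U_0=U$ and $U_j=\{z:z+[0,\varepsilon]e_j\subseteq U_{j-1}\}$, so that $U_n$ is empty. By uniform finiteness, each line parallel to $e_j$ meets $U_{j-1}$ in boundedly many intervals. Each interval loses length at most $\varepsilon$ in passing to $U_j$. Hence $\operatorname{vol}U=O(L^n\varepsilon)\le e^{-L}$. ∎

**Lemma B.2 (False consensus is thin).** *Let $w\in\Omega$ separate profiles, let $f(x')\ne f(x^*)$, and let $0<\gamma\le|\operatorname{supp}\mu|^{-2}$. For each $c>0$ there is $C$ such that, for $L\ge1$ and $0<\delta\le1$,*

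$$\operatorname{vol}\{\ell\in\Omega:\|\ell\|_\infty\le L,\ \min(\nu_\ell(x^*),\nu_\ell(x'))\ge c,\ |\partial_wP(\ell)|\le\delta\}\le CL^d\delta^\gamma.$$

*Proof.* With $\nu=\nu_\ell$, we have $\partial_wP(\ell+sw)=g_\nu(s)/(\sum_x\nu(x)e^{sw(x)})^2$. Here $g_\nu$ is an exponential sum with at most $1/\gamma$ fixed frequencies, and its coefficients are continuous in $\nu$.

If $g_\nu\equiv0$, then $\sum_x\nu(x)(f(x)-b)e^{sw(x)}\equiv0$ for a constant $b$, so $f$ is constant on the support of $\nu$. By compactness, $\sup_{[0,1]}|g_\nu|$ is therefore bounded below over all probability vectors with $\nu(x^*),\nu(x')\ge c$.

By Turán–Nazarov, each segment $\ell+[0,1]w$ that starts in the set meets it in measure $O(\delta^\gamma)$. Fubini's theorem finishes the proof. ∎

### B.3 Proof of Theorem 3.3

Merge each belief class into one type. By stability, this does not change the protocol or the posteriors. The new omniscient forecast is $f^\circ$. The new classes are singletons, because a stable profile of the merged structure lifts to a stable profile of the original one. So we may assume that Lemma 3.5 applies, and we must show that $p_i^t\to f(x^*)$.

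All probabilities below are conditional on $x=x^*$. Put $d=\dim V$ and $\gamma=|\operatorname{supp}\mu|^{-2}$, and fix $w\in W$ from Lemma 3.5.

**Step 1: the bad event.** For each $y\in X_i$, $e^{\ell_t(y)}$ is a nonnegative martingale, so it converges. Writing $u=u_i(\ell_t)(y)$, we also have

$$\mathbb E[e^{\ell_{t+1}(y)/2}\mid H_t]=e^{\ell_t(y)/2}\Big(1-\frac{1-e^{-u^2/8}}N\Big).$$

Since $u$ is bounded, telescoping shows that $\sum_te^{\ell_t(y)/2}u_i(\ell_t)(y)^2<\infty$ almost surely. Moreover,

$$\frac{\partial P}{\partial\ell(y)}=\sigma\nu_\ell(y)\Big(u_i(y)-\sum_{y'\in X_i}\nu_\ell(y')u_i(y')\Big),$$

and $\nu_\ell(y)=O(e^{\ell(y)})$ while $\ell$ is bounded above. Hence $\sum_t|\nabla P(\ell_t)|^2<\infty$ almost surely.

Fix $K>0$ and a profile $x'\in\operatorname{supp}\mu$ with $f(x')\ne f(x^*)$. Let $B$ be the event that

$$\sup_{t,y}\ell_t(y)\le K,\qquad\inf_{t,i}\ell_t(x_i')\ge-K,\qquad\sum_t|\nabla P(\ell_t)|^2\le K.$$

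It suffices to prove $\Pr[B]=0$ for all such $K$ and $x'$. Then $e^{\ell_t(x')}\to0$ for each such $x'$, while $\ell_t(x^*)=0$, and the theorem follows from (1).

**Step 2: a density bound.** Let $n_i(t)$ count agent $i$'s turns up to round $t$. By Lemma 3.4(b), $\ell_t$ lies in the coset $W+\sum_in_i(t)v_i(0)$. Each round maps one such coset injectively into the next, with Jacobian determinant one.

Call a word *full* if $D_\xi\Phi_\omega(0,\xi)$ has range $W$ for some $\xi$, and hence for almost every $\xi$. By Lemma 3.4(a), every word extends to a full word by at most $k_0$ letters. So almost surely some prefix of the speaker sequence is full. From then on, $\ell_t$ has a density on its coset, given the speakers.

Fix $\varepsilon>0$. By truncating these densities, we obtain $t_0$, $C_0$ and an event $G$, determined by $H_{t_0}$, with $\Pr[G]\ge1-\varepsilon$ and the following property. Given the speakers, the law of $\ell_{t_0}$ restricted to $G$ has density at most $C_0$. Volume preservation gives the same bound for every $t\ge t_0$. We will show that $\Pr[B\cap G]=0$.

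**Step 3: a long quiet period.** Let $T\to\infty$ through the integers. Constants $C,c$ may change from line to line but never depend on $T$. Put $\beta=\lceil4d/\gamma\rceil$ and

$$T_m=T^{\beta^m}\quad(0\le m\le d(d+2)+1),\qquad L_j=(\log T)^{2\cdot4^j}\quad(0\le j\le d+1).$$

Mark the first time at which each coordinate of $\ell_t$ falls below each level $-L_j$. There are at most $d(d+2)$ marks, so some period $(t_1,t_2]=(T_m,T_{m+1}]$ contains none. One of the $d+1$ bands $[-L_{j+1},-L_j)$ contains no coordinate's running minimum at time $t_1$. Write $L=L_j$. Every type is then of one of two kinds:

* *alive*, with $\ell_t(y)\ge-L$ for all $t\le t_2$;
* *dead*, with $\ell_t(y)<-L^4$ for some $t\le t_1$.

By the martingale maximal inequality, outside an event of probability $o(1)$, every dead coordinate stays below $-L^4/2$ from time $t_1$ on. Outside another such event, $|\xi_t|\le L$ for all $t\le t_2$.

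There are boundedly many choices of $m$, $j$ and the set of alive types. Fix one choice, and let $B'$ be the part of $B\cap G$ on which all these properties hold for it. It suffices to show that $\Pr[B']\to0$. We will often use that $t_2^Ce^{-cL}\to0$.

The *reduced structure* is the prior conditioned on all types being alive. We mark its objects with bars. We may assume that it contains $x^*$ and $x'$, since otherwise $B'$ is empty for large $T$. Let $\pi$ be restriction to its types, and put

$$z_t=\pi\ell_t,\qquad\Omega=\pi W,\qquad\eta=e^{-L^3}.$$

On $B'$, for $t_1\le t\le t_2$, we have $\|z_t\|_\infty\le L$. Each reduced profile has weight at least $ce^{-NL}$, and each other profile has weight at most $Ce^{-L^4/2}$. Hence

$$|\pi u_i(\ell_t)-\bar u_i(z_t)|+|\pi v_i(\ell_t)-\bar v_i(z_t)|+|\partial_wP(\ell_t)-\partial_{\pi w}\bar P(z_t)|\le\eta.\tag{4}$$

**Step 4: the process avoids degenerate points.** We may assume that $\pi v_i(0)\in\Omega$ for all $i$. Otherwise, since $\Omega$ is a direct sum over agents, $|z_{t_1}|\ge c\,n_i(t_1)$ for some $i$, and so $\Pr[B']\to0$. Thus $z_t\in\Omega$ for all $t$.

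Let $G_t=G\cap\{\max_{s\le t}|\xi_s|\le L\}$. On this event $|\ell_t|\le CtL$. Integrating the bound of Step 2 over the fibers of $\pi$ gives, for $t\geq t_1$ and $U\subseteq\Omega$,

$$\Pr[G_t,\ z_t\in U]\le C(tL)^d\operatorname{vol}U.\tag{5}$$

So the probability that $B'$ occurs and $z_t$ visits a given set of volume $O(e^{-L})$ during $[t_1,t_2]$ is $o(1)$. We combine this with Lemma B.1 for the reduced structure.

First, we may assume that $\bar u_i$ and $\bar v_i$ map $\Omega$ into $\Omega$. Otherwise the sum of their squared distances from $\Omega$ is a polynomial in $\bar q$ that is not identically zero on $\Omega$. By (4) it is $O(\eta^2)$ at $z_{t_1}$, so $\Pr[B']\to0$. Reduced moves thus preserve $\Omega$ and its volume.

Next, let $r=\max_{z\in\Omega}\dim\bar E(z)$. Let $\Delta(z)$ be the sum of the squared $r\times r$ minors of the matrix with columns $\bar Y_a(z)$. Define $J(z,\xi)$ in the same way from $D_\xi\bar\Phi_\omega(z,\xi)$. By Lemma 3.4(a), we can fix a word $\omega$, of length $k\ge1$, such that $J\not\equiv0$ on $\Omega\times[-1,1]^k$. If $r=0$, take $\Delta=J=1$. Each round updates $\bar q$ by positive reweighting and normalization, so $J$ is analytic in $(\bar q,\xi)$ and Lemma B.1 applies to it.

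Call $z$ *regular* if $\Delta(z)\ge e^{-L^2}$ and $J(z,\xi)\ge e^{-L^2}$ for at least half of the cube $[-1,1]^k$. The irregular points with $\|z\|_\infty\le L$ have volume $O(e^{-L})$.

Divide the period into blocks of $k$ rounds, ignoring a final incomplete block. A block starting at $z$ is a *success* if its speakers spell $\omega$, its noise $\xi$ lies in the cube, and $J(z,\xi)\ge e^{-L^2}$. From a regular point, a block succeeds with conditional probability at least $c$.

Let $B''$ be the part of $B'$ on which every $z_t$ with $t_1\le t\le t_2$ is regular and every $\lceil L\rceil$ consecutive blocks include a success. A union bound gives $\Pr[B'\setminus B'']\to0$.

**Step 5: a shadow process.** The errors in (4) are tiny, but the dynamics could amplify them. We therefore build an exact reduced trajectory $\hat z_t$ that follows $z_t$ by slightly changing the noise.

Start from $\hat z_{t_1}=z_{t_1}$. Consider a block with speakers $\omega'$, noise $\xi$ and starting points $z,\hat z$. Put

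$$\delta=z-\hat z,\qquad A=D_\xi\bar\Phi_{\omega'}(z,\xi),\qquad\Gamma=D_z\bar\Phi_{\omega'}(z,\xi).$$

Fix a smooth, compactly supported $\chi:\mathbb R^k\to[0,1]$ that equals one on the cube. Define

$$h(\xi)=\chi(\xi)A^\top(AA^\top+e^{-4L^2}I)^{-1}\Gamma\delta$$

if $|\delta|\le\sqrt\eta$, and $h=0$ otherwise. The shadow makes reduced moves with speakers $\omega'$ and noise $\xi+h(\xi)$.

Polynomials in $\bar q$ are bounded. So each derivative of $\bar\Phi_{\omega'}$ is bounded by a polynomial in $|\xi|$, uniformly in $z$. Hence $\|h\|_{C^1}\le e^{CL^2}\min(|\delta|,\sqrt\eta)$, and $\xi\mapsto\xi+h(\xi)$ is a diffeomorphism. By change of variables, given the past and the block's speakers, the new noise is within $e^{CL^2}\sqrt\eta$ of standard Gaussian in total variation.

Summing over blocks, the joint law of $H_{t_1}$ and the shadow is within $o(1)$ of the law obtained with fresh independent noise. Under the latter law, volume preservation keeps the density bound (5) at its value from time $t_1$. So for every $U\subseteq\Omega$, Markov's inequality gives

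$$\Pr\big[G_{t_1},\ \hat z_t\in U\text{ for at least }t_2/2\text{ rounds of the period}\big]\le C(t_1L)^d\operatorname{vol}U+o(1).\tag{6}$$

**Step 6: the shadow stays close.** We claim that on $B''$, throughout the period,

$$|z_t-\hat z_t|\le e^{CL^2}\eta.\tag{7}$$

We first bound the part of the difference that the noise cannot correct. Let $\Pi(z)$ be the orthogonal projection onto $\bar E(z)^\perp$. In $\Omega$, within distance $e^{-CL^2}$ of a regular point, $\bar E$ has dimension $r$ and $\Pi$ is $e^{CL^2}$-Lipschitz. This follows from the lower bound on $\Delta$ and the maximality of $r$.

By Lemma 3.4, a reduced round with speaker $i$ leaves $\Pi$ and every $\Pi\bar v_j$ unchanged, and it adds $\Pi\bar v_i$ to $\Pi(z)z$, whatever the noise. The shadow obeys these rules exactly. By (4), each step of $z_t$ is within $CL\eta$ of a reduced round, and it ends at a regular point. So $z_t$ obeys the rules up to $e^{CL^2}\eta$ per step. Summing over at most $t_2\le e^L$ steps gives, with $\Pi_0=\Pi(z_{t_1})$,

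$$\|\Pi(z_t)-\Pi_0\|+|\Pi_0(z_t-\hat z_t)|\le\eta':=e^{CL^2}\eta.\tag{8}$$

We now show by induction that $|\delta|\le e^{2L^2}\eta'$ at the start of every block. Under this bound, (4) and Taylor's theorem show that the difference at the end of the block is

$$\delta'=\Gamma\delta-Ah+O(L^C\eta)=\big(I-\chi AA^\top(AA^\top+e^{-4L^2}I)^{-1}\big)\Gamma\delta+O(L^C\eta).$$

The matrix in parentheses has norm at most one. Hence $|\delta'|\le L^C(|\delta|+\eta)$ in every block.

In a success, $A$ has range $\bar E(z)$, and its nonzero squared singular values are at least $ce^{-L^2}$. The matrix in parentheses then contracts $\bar E(z)$ by a factor $Ce^{-3L^2}$ and preserves its orthogonal complement. The component $\Pi(z)\delta'$ is $O(\eta')$ by (8). So in a success,

$$|\delta'|\le Ce^{-3L^2}|\delta|+C\eta'=O(\eta').$$

The difference starts at zero, and there are at most $\lceil L\rceil$ blocks before each success. Together these blocks multiply $|\delta|+\eta$ by at most $L^{CL}\le e^{L^2}$. This closes the induction. Rounds inside a block cost at most a further factor $e^{CL^2}$, which proves (7).

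**Step 7: conclusion.** For a small constant $c=c(K)$, let

$$U=\{z\in\Omega:\|z\|_\infty\le2L,\ \min(\bar\nu_z(x^*),\bar\nu_z(x'))\ge c,\ |\partial_{\pi w}\bar P(z)|\le t_2^{-1/3}\}.$$

On $B$, only $O(t_2^{2/3})$ rounds have $|\partial_wP(\ell_t)|>t_2^{-1/3}/2$. So by (4) and (7), on $B''$ the shadow lies in $U$ for at least $t_2/2$ rounds. Now (6) and Lemma B.2 give

$$\Pr[B'']\le CL^{2d}\,t_1^d\,t_2^{-\gamma/3}+o(1).$$

This tends to zero, because $t_2=t_1^\beta$ and $\beta\gamma\ge4d$. Hence $\Pr[B\cap G]=0$. Since $\varepsilon$ was arbitrary, $\Pr[B]=0$. ∎

## C Proof for the recall protocol

*Proof of Theorem 3.7.* Given the transcript, every type has a well-defined sequence of posteriors and labels. During stage $n$, the weights are functions of the stage-$n$ labels. An announced vector $\zeta$ multiplies the weight of label $c$ by $e^{\zeta_c}$, up to a common factor that we drop.

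So after each pass, the vector of all $Nd_n$ weights has a density given the past. Consider the polynomials of degree at most $2N$ that vanish at all weight vectors visited so far in the stage. Almost surely, each pass lowers the dimension of this space unless it is already zero. After $K_n$ passes it is zero.

Fix an infinite transcript with this property at every stage. Let $\mathcal D_i$ be the $\sigma$-algebra on $X_i$ generated by the posteriors of agent $i$, or equivalently by her labels. Suppose that $y,y'$ lie in the same atom of $\mathcal D_i$. Clearing denominators in $p_i(y;a)-p_i(y';a)$ gives a polynomial of degree at most $2N$ that vanishes at all the visited weights. Hence $p_i(y;a)=p_i(y';a)$ for all positive weights that depend on the stage-$n$ labels, for every $n$.

The same equality holds for all positive simple $\mathcal D_j$-measurable weights, by bounded approximation in probability under the two conditional laws. On a standard Borel space, a Borel function that is constant on the atoms of a countably generated sub-$\sigma$-algebra is measurable for it (Blackwell, 1956). Thus $(\mathcal D_i)$ is stable, and $\mathcal G_i\subseteq\mathcal D_i$.

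By Borel–Cantelli, the infinite transcript $H_\infty$ almost surely determines all the realized posteriors. Let $x'$ be a conditionally independent copy of $x$ given $H_\infty$. Then $x_i$ and $x_i'$ lie in the same atom of $\mathcal D_i$ for each $i$, so $f^\circ(x)=f^\circ(x')$. Hence $f^\circ(x)$ is almost surely a function of $H_\infty$.

The martingale limit $p_i^\infty$ is the best predictor of $f$ from $(x_i,H_\infty)$. So its squared error is at most that of $f^\circ$. Letting $t\to\infty$ in (2) gives $p_i^\infty=f^\circ$. ∎

## D Proofs for overlapping clues

*Proof of Theorem 3.8.* We use the conditional laws given by the model. If the weights depend only on the multisets $\Lambda_j$, then by exchangeability (1) depends only on $\Lambda_i$. This is the relabelling argument of Anonymous (2027). So the multisets form a stable profile, and $\mathcal G_i\subseteq\sigma(\Lambda_i)$.

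For the converse, constant weights show that $L_i=\sum_{c\in A_i}\lambda(s_c)$ is $\mathcal G_i$-measurable. Let $j$ be the partner of $i$. For a $\mathcal G_j$-measurable function $b$ bounded above and away from zero, put

$$e_\theta(b)=\mathbb E[b(x_j)\mid\theta,x_i],\qquad\rho(b)=e_1(b)/e_0(b).$$

The weight $b$ multiplies agent $i$'s odds by $\rho(b)$, so $\rho(b)$ is $\mathcal G_i$-measurable. Also, $\rho(b+b')$ is the average of $\rho(b)$ and $\rho(b')$ with weights $e_0(b)$ and $e_0(b')$. Wherever $\rho(b)\ne\rho(b')$, these three values determine $e_0(b)/e_0(b')$.

Take $b_0=2+\tanh L_j$. Then $\rho(b_0)>1=\rho(1)$, because $j$ holds a clue outside $A_i$ with positive probability and $\lambda$ is strictly stochastically larger under $F_1$. So $e_0(b_0)$ is $\mathcal G_i$-measurable. Every $\rho(b)$ differs from $\rho(1)$ or from $\rho(b_0)$, so $e_0(b)$ is $\mathcal G_i$-measurable too. By linearity, this holds for all bounded complex $\mathcal G_j$-measurable $b$.

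Call a real function $g$ *good* if $G_i=\sum_{c\in A_i}g(s_c)$ is $\mathcal G_i$-measurable for every $i$. The good functions form a vector space that contains $1$ and $\lambda$. We show that it is closed under squaring.

Let $g$ be good, let $M=|A_i\cap A_j|$, and let $\varphi$ be the characteristic function of $g$ under $F_0$. By exchangeability, $M$ is independent of $x_i$. Given both, $A_i\cap A_j$ is a uniform $M$-subset of $A_i$. Let $G_\cap$ be the sum of $g$ over it. For real $\alpha$, the quantity

$$e_0(e^{\mathrm i\alpha G_j})-\mathbb E\big[e^{\mathrm i\alpha MG_i/k_i}\varphi(\alpha)^{k_j-M}\mid x_i\big]=\mathbb E\big[(e^{\mathrm i\alpha G_\cap}-e^{\mathrm i\alpha MG_i/k_i})\varphi(\alpha)^{k_j-M}\mid x_i\big]$$

is $\mathcal G_i$-measurable. Multiply it by $-2/\alpha^2$ and let $\alpha\to0$. Since $G_\cap$ has conditional mean $MG_i/k_i$, the limit is

$$\mathbb E[\operatorname{Var}(G_\cap\mid M,x_i)\mid x_i]=\frac{\mathbb E[M(k_i-M)]}{k_i(k_i-1)}\Big(\sum_{c\in A_i}g(s_c)^2-\frac{G_i^2}{k_i}\Big).$$

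The coefficient is positive by assumption, so $g^2$ is good. By polarization, the good functions form an algebra. Hence all power sums of $\Lambda_i$ are $\mathcal G_i$-measurable, and they determine $\Lambda_i$. ∎

*Proof of Corollary 3.9.* Add to the prior log-odds each distinct value that appears in any $\Lambda_i$. The resulting forecast is a function of the classes. It equals $f$ unless two different clues that were read have equal values. A union bound gives the inequality, since $f^\circ$ is the best forecast based on the classes.

Now take two agents with fixed overlap size $m$. Suppose that there is at most one atom. Almost surely, a non-atomic value held by both agents comes from a shared clue. All the remaining shared clues carry the atom, and their number is known. So the multisets determine $f$.

If there are two atoms $a\ne b$, then with positive probability each agent holds one $b$ and otherwise only $a$'s. Given these multisets, the clue with value $b$ may or may not be shared. The two cases have different omniscient forecasts, so $R_\star>0$. ∎

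*Verification of Example 1.1.* Exact announcements of $50\%$ reveal that both agents hold conflicting pairs. Given her own conflicting pair, each agent assigns this event the same likelihood in both states. So the dialogue stalls.

For the noisy protocol, it suffices by Theorem 3.3 to show that all classes are singletons. Initial beliefs reveal how many reports an agent holds and how many are positive. Give weight $1+s$ to the event that Bob holds a single positive report, and weight one otherwise. If Alice holds the pair that omits report $c$, her odds are multiplied by $(1+sb_1)/(1+sb_0)$, where

$$b_\theta\ \propto\ \sum_{j\in A:\ s_j\text{ positive}}j\;+\;c\,\Pr[s_c\text{ positive}\mid\theta],$$

with a constant of proportionality that is the same for all pairs. As $b_1\ne b_0$, this function of $s$ determines both numbers. Their difference determines $c$, and their values then determine which of her reports are positive. So every type holding a pair is a class, for Alice and likewise for Bob.

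Finally, consider two types that hold single reports $j\ne j'$ with the same sign. Reweight the other agent's type that holds $j'$ with this sign and $j$ with the opposite sign. The holder of $j$ considers that type impossible, so her forecast stays fixed. The forecast of the holder of $j'$ changes. Hence these types are separated too, and $f^\circ=f$. ∎
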